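# Quasi-linear Utilities in Disguise: Discrete Lotteries

Claude

*Autonomous unpublished manuscript*

## A Common Extension of the Theorems of Gibbard and Roberts

**Abstract.** We study which random social choice rules can be implemented in dominant strategies, with payments, when valuations are unrestricted. Two classical theorems give the answer when one of the two tools is missing. Without payments, Gibbard showed that only mixtures of one-agent rules and two-alternative rules are implementable. Without randomization, Roberts showed that the implementable onto rules, for three or more alternatives, are affine maximizers.

We allow both tools. The agents report quasi-linear preferences over sure outcomes, and truth-telling has to be optimal for every risk attitude. We assume that at each profile the mechanism draws from a discrete distribution. We prove that, outside a null set of profiles, the allocation rule is a fixed countable mixture of two-alternative rules and of gross-substitutes rules applied to weighted sums of the valuations. Conversely, every such mixture is an almost-everywhere limit of rules implementable in this way.

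For onto mechanisms whose lotteries have finite support, and three or more alternatives, we determine the allocation rules exactly, up to ties. They are the finite mixtures of onto *weighted greedy* rules, which are defined by polymatroids. Some of them are not lotteries over deterministic truthful mechanisms. An example shows that the decomposition fails when payments may have a density.

## 1 Introduction

A designer has to select one of finitely many alternatives for a group of agents whose preferences she does not know. She would like to ask them, and she would like honest answers to be dominant strategies. When preferences are unrestricted and at least three alternatives must be attainable, the theorem of Gibbard [6] and Satterthwaite [19] leaves her only with dictatorships. She has two standard ways out: tossing coins and charging money.

Each of the two is well understood on its own. Gibbard [7] considered random mechanisms that receive rankings and are truthful for every von Neumann–Morgenstern (vNM) utility consistent with them. He proved that they are mixtures of *unilateral* rules, which listen to one agent, and *duple* rules, which choose between two fixed alternatives. Roberts [17] considered deterministic mechanisms with payments and quasi-linear utilities $v(a)-z$. He proved that every implementable onto rule maximizes a weighted sum of the valuations minus fixed costs.

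In order to use both tools, one has to say how the agents compare lotteries. Building on Ma, Meir, and Parkes [13], Nehama [15] stressed that $v(a)-z$ is only one representation of a preference. For any increasing $\varphi$, the utility $\varphi(v(a)-z)$ describes the same preference in disguise. The choice of $\varphi$ is immaterial for a deterministic mechanism, but under randomization it is the agent's attitude to risk. Nehama extended Roberts' theorem to such preferences and beyond, and left the characterization of random mechanisms open, apart from the universally truthful ones [15, Sec. 5.2]. We study this problem for mechanisms that receive only the preference, and hence have to be truthful for every $\varphi$.

The closest earlier work is by Hoefer, Kesselheim, and Vöcking [8], who studied this requirement as truthfulness in first-order stochastic dominance. They characterized the implementable rules on binary single-parameter domains and designed approximation mechanisms for packing domains. Two other works show how much random payments can achieve. Dughmi and Peres [4] made any truthful-in-expectation mechanism truthful for risk-averse agents by insuring them. Pomatto, Strack, and Tamuz [16] used independent noise in the payments to obtain Bayesian implementation without knowledge of risk attitudes. None of these works gives a counterpart of Roberts' theorem. The lack of one for truthfulness in expectation was pointed out by Dobzinski [2].

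### Our Results

We consider mechanisms whose outcome at each profile has a *discrete* distribution. This covers every mechanism whose payments are determined by the reports and the chosen alternative. It also covers every procedure that almost surely halts after finitely many coin tosses. We assume nothing about the range of the mechanism, and neither continuity nor measurability in the reports.

Our main result (Theorem 2) is that Gibbard's decomposition survives the introduction of money, once a single agent is replaced by one of Roberts' weighted sums of agents. Up to ties, the alternative is chosen as if the designer first drew a rule from a fixed countable list. Each rule in the list is either a duple, or a function of one weighted sum of the valuations under which the alternatives are gross substitutes. Conversely, every mixture of this kind can be approximated almost everywhere by implementable rules.

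For onto mechanisms with finitely supported lotteries, we characterize the allocation rules exactly, again up to ties (Theorem 3). The building block ranks a fixed set of priced offers by weighted welfare and assigns probabilities to them greedily. This class is strictly larger than the class of lotteries over deterministic mechanisms (Example 1). Under unanimity the difference disappears (Corollary 1).

The theorems describe allocation rules, and we do not classify the payment rules. Discreteness cannot be dropped (Example 2). The main decomposition is proved in Section 4, and the remaining longer proofs are in the appendix.

## 2 Model

There is a set $N=\{1,\dots,n\}$ of agents and a set $A$ of $m\ge3$ alternatives. The *type* of Agent $i$ is a quasi-linear preference over pairs $(a,z)$ of an alternative and a payment. It is given by a valuation $v_i\in\mathbb R^A$, defined up to an additive constant. We call $v_i(a)-z$ the *surplus*. All types are feasible, so the profiles form a vector space $V$ of dimension $n(m-1)$. "Almost every" (a.e.) refers to Lebesgue measure.

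We write $v(a)=(v_i(a))_{i\in N}\in\mathbb R^n$. For a weight vector $w$ in the simplex $\Delta(N)$, we write $w\cdot v=\sum_iw_iv_i$. Unit vectors are denoted $\mathbf 1_a$ and $\mathbf 1_j$, and $\mathbf 1$ is the all-ones vector. For vectors, $y>y'$ means strict inequality in every coordinate.

A *mechanism* assigns to each profile a Borel probability distribution over outcomes $(a,p_1,\dots,p_n)\in A\times\mathbb R^n$. Its *allocation rule* $x\colon V\to\Delta(A)$ gives the distribution of the alternative. The mechanism is

- *discrete* (respectively, *finite*) if at every profile its distribution is carried by a countable (respectively, finite) set, which may depend on the profile;
- *onto* if every alternative has probability one at some profile;
- *unanimous* if an alternative has probability one whenever it is the unique maximizer of every $v_i$.

**Definition 1 (Ordinal incentive compatibility).** A mechanism is *ordinally incentive compatible* (OIC) if for all $i$, $v$, $v_i'$, and $t\in\mathbb R$,
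$$\Pr_{v}\,[v_i(a)-p_i\ge t]\ \ge\ \Pr_{(v_i',v_{-i})}[v_i(a)-p_i\ge t].\tag{1}$$

Equivalently, truth-telling maximizes the expectation of $\varphi(v_i(a)-p_i)$ for every bounded increasing $\varphi$. A fixed lottery over OIC mechanisms is OIC.

**Definition 2 (Duple).** A *duple* is given by two alternatives $a,b$ and a nondecreasing function $g\colon\mathbb R^n\to[0,1]$. It chooses $a$ with probability $g(v(a)-v(b))$, and otherwise chooses $b$.

**Definition 3 (Substitutes potential).** A *substitutes potential* is a convex, nondecreasing, submodular function $\Phi\colon\mathbb R^A\to\mathbb R$ such that $\Phi(u+t\mathbf 1)=\Phi(u)+t$.

The gradient $\nabla\Phi(u)$ exists for a.e. $u$ and is a lottery over $A$. Submodularity says that raising the value of one alternative never raises the probability of another. The lottery $\nabla\Phi(w\cdot v)$ maximizes expected weighted welfare minus the convex conjugate of $\Phi$, so it is a maximal-in-distributional-range rule [3] with weights and costs. In Murota's terminology [14], $\Phi$ is L-convex. The potentials $\max_a(u(a)-c_a)$ give Roberts' affine maximizers.

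## 3 Main Result

### The mechanism

An *offer* is a pair $(a,z)\in A\times\mathbb R$. Fix a finite set $E$ of offers and weights $w\in\Delta(N)$. Fix also a nondecreasing submodular function $\rho\colon2^E\to[0,1]$ with $\rho(\emptyset)=0$ and $\rho(E)=1$.

**Mechanism 1 (Weighted greedy).** Given the reports, normalized so that $\min_av_i(a)=0$:

▶ Sort the offers $(a,z)$ by decreasing *score* $w\cdot v(a)-z$, breaking ties in a fixed order. Denote the result by $e_1,e_2,\dots$

▶ Draw $e_\ell$ with probability $\rho(\{e_1,\dots,e_\ell\})-\rho(\{e_1,\dots,e_{\ell-1}\})$.

▶ If $(a,z)$ is drawn, choose $a$. For a fixed function $h_i$, Agent $i$ pays $h_i(v_{-i})$ if $w_i=0$, and otherwise pays
$$h_i(v_{-i})+\frac1{w_i}\Big(z-\sum_{j\ne i}w_jv_j(a)\Big).$$

The second step is Edmonds' greedy algorithm [5], used as one of Gibbard's unilateral rules. The third step charges the weighted Vickrey–Clarke–Groves (VCG) payments.

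**Theorem 1.** *Mechanism 1 is finite and OIC.*

*Proof.* An agent with $w_i=0$ affects neither the alternative nor her payment, so let $w_i>0$. Her surplus from an offer is its true score divided by $w_i$, minus $h_i(v_{-i})$. Hence the offers with surplus at least $t$ form an initial segment $S$ of the truthful order, and have total probability $\rho(S)$. Under any other order, submodularity bounds the probability of $e\in S$ by its marginal contribution to its predecessors *in $S$*. These bounds add up to $\rho(S)$. ∎

**Example 1.** Let $A=\{a,b,c\}$, offer each alternative at the costs $0$ and $1$, and let $\rho(S)=\min(|S|,2)/2$. The mechanism draws one of the two best offers uniformly, and it is onto.

Its allocation rule is not that of any lottery over deterministic truthful mechanisms. To see this, fix an agent with $w_i>0$, let all others report $0$, and consider the four reports for which $w\cdot v$ equals
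$$u^1=(\tfrac14,-\tfrac14,0),\quad u^2=(-\tfrac14,\tfrac14,0),\quad u^3=(\tfrac18,\tfrac18,0),\quad u^4=(-\tfrac12,-\tfrac12,0).$$
A deterministic truthful mechanism presents the agent with fixed prices. If she takes $c$ at $u^1$ or at $u^2$, she takes it at $u^4$. If she takes it at both, she also takes it at $u^3$. So lotteries over such mechanisms satisfy $x_c(u^1)+x_c(u^2)\le x_c(u^3)+x_c(u^4)$. Here the two sides are $1$ and $\frac12$.

Next we show that, up to limits, duples and weighted greedy rules generate everything that discrete mechanisms can implement.

**Theorem 2.**

*(a) Let $x$ be the allocation rule of a discrete OIC mechanism. Then there exist a finite set $\mathcal D$ of duples, an at most countable set $W\subseteq\Delta(N)$, substitutes potentials $\Phi_w$, and positive coefficients $\lambda$ summing to one, such that for a.e. $v$*
$$x(v)=\sum_{d\in\mathcal D}\lambda_d\,d(v)+\sum_{w\in W}\lambda_w\nabla\Phi_w(w\cdot v).\tag{2}$$
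*Moreover, for $a\ne b$, each measure $-\partial_a\partial_b\Phi_w$ is carried by countably many hyperplanes of the form $u(a)-u(b)=\gamma$.*

*(b) Every rule of the form (2) is the a.e. limit of allocation rules of finite OIC mechanisms.*

Before the proof, we note how the two classical theorems arise, up to ties. If the mechanism is deterministic and onto, every term in (2) agrees with $x$ a.e. Then there are no duples, the gradients are unit vectors, and $x$ is an affine maximizer. If there are no payments, (1) forces $x$ to be constant on the profiles that induce given strict rankings. Then every nonconstant term of the second sum has a unit vector $w$, which is Gibbard's decomposition.

For finite onto mechanisms no limit is needed.

**Theorem 3.** *A rule agrees a.e. with the allocation rule of a finite, onto, OIC mechanism if and only if it agrees a.e. with a finite mixture of allocation rules of onto weighted greedy mechanisms.*

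**Corollary 1.** *The allocation rule of a discrete, unanimous, OIC mechanism agrees a.e. with the rule that draws $w$ from a fixed discrete distribution on $\Delta(N)$ and maximizes $w\cdot v(a)$.*

*Proof.* Every term in (2) chooses $a$ a.e. on the open set where all agents rank $a$ first. Since $m\ge3$, no term is a duple. The image of this set under $v\mapsto w\cdot v$ consists of all vectors whose unique maximizer is $a$, so $\nabla\Phi_w=\mathbf 1_a$ there. ∎

## 4 Proof of the Decomposition

We first show that probability moves between two alternatives only in jumps. These jumps occur across surfaces in the space of profiles, and the normal to such a surface is a local weight vector. We then show that, once the duples are removed, the surfaces are hyperplanes. Finally, we show that the hyperplanes with a given weight vector define a rule of their own.

Differentiating incentive constraints goes back to Laffont and Maskin [11]. Recording the normal as an extra variable is borrowed from kinetic formulations of partial differential equations [9,12]. We use one deep analytic result.

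**Theorem (Alberti [1]).** *Let $G\colon\mathbb R^n\to\mathbb R^2$ have locally bounded variation, and let $D^sG$ be the singular part of its derivative. Then the density of $D^sG$ with respect to $|D^sG|$ is a matrix of rank one, $|D^sG|$-almost everywhere.*

### One agent

Fix $i$ and $v_{-i}$. For a report $u\in\mathbb R^A$, let $\mu_u$ be the distribution of the offer $(a,p_i)$, and let $\mu_u^b$ be its restriction to $\{b\}\times\mathbb R$. We abbreviate $x(u)=x(u,v_{-i})$. A monotone function is a *jump function* if its derivative is a purely atomic measure.

**Claim 1.**

1. *$x(u)$ is a selection of subgradients of a convex function.*
2. *If $u(b)-u(c)>u'(b)-u'(c)$ for all $c\ne b$, then $\mu_u^b\ge\mu_{u'}^b$ as measures.*
3. *For $a\ne b$ and a.e. $u$, the map $s\mapsto x_b(u+s\mathbf 1_a)$ is a nonincreasing jump function.*

*Proof.* **1.** Let $\varphi_L$ be truncation to $[-L,L]$, and let $U_L(u)=\int\varphi_L(u(a)-z)\,d\mu_u$. By (1),
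$$U_L(u)-U_L(u')\ge\int\big[\varphi_L(u(a)-z)-\varphi_L(u'(a)-z)\big]\,d\mu_{u'}.$$
By dominated convergence, the right side tends to $x(u')\cdot(u-u')$. Summing around cycles shows that $x$ is cyclically monotone, which gives the assertion [18, Thm. 24.8].

**2.** For $S\subseteq A$, define the measure $\sigma_u^S(I)=\mu_u\{(a,z):a\in S,\ u(a)-z\in I\}$. We first show that
$$\sigma^S_{u'}\ge\sigma^S_u\quad\text{if $u'=u$ on $S$ and $u'=u-\delta$ off $S$, where }\delta>0.\tag{3}$$
Apply (1) to the type $u$ at level $t+\delta$ and to the type $u'$ at level $t$, and add. The terms of the alternatives outside $S$ cancel, leaving
$$\sigma^S_{u'}[t,t+\delta)\ge\sigma^S_u[t,t+\delta).$$
Splitting the move into $L$ equal steps gives this inequality for all half-open intervals of length $\delta/L$. Since $L$ is arbitrary, (3) follows. In particular, raising $u(b)$ increases $\mu_u^b$ and decreases $\sigma_u^{A\setminus b}$.

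Now let $a\ne b$ and $u'=u+\delta\mathbf 1_a$ with $\delta\ge0$. For $\varepsilon\in(0,1]$, put $u_\varepsilon=u+\varepsilon\mathbf 1_b$ and $u'_\varepsilon=u'+\varepsilon\mathbf 1_b$. Let $Z$ be the countable set of prices used by $\mu^b_{u'_1}$, which contains those used by every $\mu^b_{u'_\varepsilon}$. Let $Y$ be the countable set of atoms of $\sigma_u^{A\setminus b}$, which carries every $\sigma_{u_\varepsilon}^{A\setminus b}$.

For all but countably many $\varepsilon$, none of the levels $t=u(b)+\varepsilon-z$ with $z\in Z$ lies in $Y$. For these $\varepsilon$,
$$\mu_{u'}(b,z)\le\mu_{u'_\varepsilon}(b,z)\le\sigma^{A\setminus a}_{u'_\varepsilon}\{t\}\le\sigma^{A\setminus a}_{u_\varepsilon}\{t\}=\mu_{u_\varepsilon}(b,z).$$
By monotonicity in $\varepsilon$, we get $\mu^b_{u'}\le\mu^b_{u+\varepsilon\mathbf 1_b}$ for every $\varepsilon>0$. That is, lowering one other value while raising the value of $b$ by any positive amount increases $\mu^b$. Under the hypothesis of Part 2, $m-1$ such moves lead from $u'$ to $u$, up to a constant.

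**3.** Let $\nu=\sum_b\lim_{L\to\infty}\mu^b_{L\mathbf 1_b}$. This is a finite measure on a countable set $E$ of offers, and $\mu_u\le\nu$ for all $u$ by Part 2. For $S\subseteq E$ put $\rho(S)=\sup_u\mu_u(S)$. Then $|\rho(S)-\rho(S')|\le\nu(S\triangle S')$.

By (1), $\mu_u(S)=\rho(S)$ whenever $S$ is a weak or strict upper level set of the surplus. So if no other offer ties with $e$ under $u$, and $S_u(e)$ is the set of strictly better offers, then
$$\mu_u(e)=\rho(S_u(e)\cup\{e\})-\rho(S_u(e)).\tag{4}$$

For a.e. $u$, no two offers tie. Fix such a $u$ and an offer $e$ of $b$. By (3) with $S=A\setminus a$,
$$s\mapsto\mu_{u+s\mathbf 1_a}(e)\ \text{ is nonincreasing.}\tag{5}$$
By (4), between two values of $s$ at which $e$ is not tied, this function changes by at most twice the $\nu$-mass of the offers that overtake $e$. Its derivative is thus dominated by an atomic measure. Summing over the offers of $b$ proves Part 3. ∎

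### Local weights

Applying Claim 1(2) to one agent at a time gives a random version of Roberts' positive association of differences:
$$x_b(v)\ge x_b(v')\quad\text{if }v(b)-v(c)>v'(b)-v'(c)\text{ for all }c\ne b.\tag{6}$$

Let $f_b(v)$ be the supremum of $x_b(v')$ over these $v'$. It is Borel and nondecreasing in the coordinates $(v(b)-v(c))_{c\ne b}$. The same holds for the corresponding infimum from above, and $x_b$ lies between the two. They differ at only countably many points of each line in the all-ones direction. Hence $x_b=f_b$ a.e., and $x$ is measurable.

From now on, derivatives are taken in the sense of distributions. Write $\partial_{i,a}$ for the derivative in $v_i(a)$, and $\partial_a=\sum_i\partial_{i,a}$. On $V$ we have $\sum_a\partial_{i,a}=0$. By (6), Claim 1(1), and Fubini's theorem, for $a\ne b$
$$\omega^i_{ab}:=-\partial_{i,a}x_b=-\partial_{i,b}x_a$$
is a nonnegative measure. Since $0\le x_b\le1$, its mass is uniformly bounded on the translates of any bounded set. The same symmetry gives
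$$\partial_{j,c}\partial_{i,a}x_b=\partial_{i,a}\partial_{j,b}x_c=\partial_{j,b}\partial_{i,c}x_a=\partial_{i,c}\partial_{j,a}x_b.$$
These are John's equations [10]. In our notation they read
$$\partial_{j,c}\,\omega^i_{ab}=\partial_{i,c}\,\omega^j_{ab}\qquad\text{for all }i,j,c.\tag{7}$$

Fix $a\ne b$, and use on $V$ the coordinates
$$y=v(a)-v(b),\qquad r=(v(c)-v(b))_{c\ne a,b}.$$
Abbreviate $\omega^i=\omega^i_{ab}$ and $\omega=\sum_i\omega^i$.

**Claim 2.**

1. *Each $\omega^i$ is carried by $\{y\in J_i\}$, for a Borel set $J_i\subseteq\mathbb R^n$ with the following property. Only countably many hyperplanes $\{w\cdot y=\gamma\}$ with $w_i>0$ have almost all of their points in $J_i$.*
2. *There is a Borel map $\kappa\colon\mathbb R^n\to\Delta(N)$ such that $\omega^i=\kappa_i(y)\,\omega$ for all $i$.*

*Proof.* By Claim 1(3) and Fubini's theorem, for a.e. $y_{-i}$ the following holds for a.e. $r$: as a function of $s=y_i$, $f_b$ is a jump function, and $\sum_cf_c=1$ for a.e. $s$. (The set of lines on which $f_b$ is a jump function is Borel.) Fix such a $y_{-i}$. We show that a single countable set contains the jump points for a.e. $r$.

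For rational $\alpha,\beta$, let
$$s_\alpha(r)=\inf\{s:f_a(s,r)>\alpha\},\qquad s'_\beta(r)=\inf\{s:f_b(s,r)<\beta\}.$$
Both $f_a$ and $f_b$ are nonincreasing in $r$. So $s_\alpha$ is nondecreasing and $s'_\beta$ is nonincreasing. Every $f_c$ with $c\ne a$ is nonincreasing in $s$, so $f_a$ jumps wherever $f_b$ does. Each jump point of $f_b$ is therefore a common value $s_\alpha(r)=s'_\beta(r)$.

Let $C$ be the set where $s_\alpha=s'_\beta$. If $r<r'$ both lie in $C$, and $q$ is a rational point between them, then
$$s_\alpha(r)\le s_\alpha(q)\le s_\alpha(r')=s'_\beta(r')\le s'_\beta(r)=s_\alpha(r).$$
The points of $C$ with no larger point in $C$ lie on the boundary of the downward closure of $C$, which is a null set. So for a.e. $r$, all jump points are among the countably many numbers $s_\alpha(q)$.

For an integrable function $\psi$, put $g_\psi(y)=\int\psi(r)f_b(y,r)\,dr$. Fix a positive continuous density $\psi_0$ and let $g=g_{\psi_0}$. We have shown that $g$ is a jump function on a.e. line in direction $i$. Let $J_i$ be the set of its jump points in this direction. It is a Borel null set that carries $-\partial_ig$. Since $-\partial_ig$ is the $y$-marginal of $\psi_0(r)\,\omega^i$, the set $\{y\in J_i\}$ carries $\omega^i$.

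A hyperplane with $w_i>0$ that lies a.e. in $J_i$ has positive mass under $-\partial_ig$. Two distinct such hyperplanes meet over a null set of $y_{-i}$, so their intersection has mass zero. Since the measure is $\sigma$-finite, there are only countably many of them. This proves Part 1.

Now let $\psi$ be continuous with compact support. Then $|\partial_ig_\psi|$ is at most a constant times $|\partial_ig|$, so the derivative of $(g,g_\psi)$ is singular. Let $\kappa_i$ be the density of $-\partial_ig$ with respect to $-\sum_j\partial_jg$. By Alberti's theorem,
$$\partial_ig_\psi=\kappa_i\sum_j\partial_jg_\psi.$$
Thus $\psi(r)\,\omega^i$ and $\psi(r)\kappa_i(y)\,\omega$ have the same $y$-marginal for every $\psi$. This proves Part 2. ∎

### Separating the weights

Call a distribution *bounded* if its convolution with every test function is bounded. All derivatives of measures dominated by $\omega$ are bounded. Below, $\alpha\in\mathbb Z_{\ge0}^n$ is a multi-index.

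**Claim 3.** *Fix an alternative $c$. Let $\Xi_\alpha$ be bounded distributions such that $\Xi_0=0$ and $\partial_{j,c}\Xi_\alpha=\partial_c\Xi_{\alpha+\mathbf 1_j}$ for all $j,\alpha$. Then $\partial_{j,c}\Xi_\alpha=0$ for all $j,\alpha$.*

*Proof.* By iteration, $\partial_c^{|\alpha|}\Xi_\alpha$ is a derivative of $\Xi_0$, and so it vanishes. After convolution with a test function, $\Xi_\alpha$ is therefore a bounded polynomial on each line in the direction of $\partial_c$. Hence $\partial_c\Xi_\alpha=0$ for all $\alpha$. Using the hypothesis once more gives the claim. ∎

**Claim 4.** *There are a countable set $W\subseteq\Delta(N)$ and nonnegative measures $\eta^i_{ab}$ and $\zeta^w_{ab}$ such that*
$$\omega^i_{ab}=\eta^i_{ab}+\sum_{w\in W}w_i\,\zeta^w_{ab}.\tag{8}$$
*Here $\eta^i_{ab}$ is invariant under translations of $r$. Each $\zeta^w_{ab}$ is carried by countably many hyperplanes $\{w\cdot y=\gamma\}$, and satisfies*
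$$\partial_{j,c}\,\zeta^w_{ab}=w_j\,\partial_c\,\zeta^w_{ab}\qquad\text{for all }j,c.\tag{9}$$

*Proof.* For $c\ne b$, define
$$\Xi^{j,c}_\alpha=\partial_{j,c}(\kappa^\alpha\omega)-\partial_c(\kappa_j\kappa^\alpha\omega).$$
Summing (7) over $i$ gives $\Xi^{j,c}_0=0$. For $c\ne a,b$, this says that for all test functions $\phi$ and $\psi$,
$$\int\phi(y)\big(\partial_{j,c}\psi(r)-\kappa_j(y)\,\partial_c\psi(r)\big)\,d\omega=0.$$
For fixed $\psi$, this is the vanishing of a signed measure in $y$. We may therefore replace $\phi$ by $\phi\kappa^\alpha$. Hence $\Xi^{j,c}_\alpha=0$ for all $\alpha$ and all $c\ne a,b$.

It follows that, for each $j$, the family $(\Xi^{j,a}_\alpha)_\alpha$ satisfies the hypothesis of Claim 3 for every $c\ne a,b$. So it is invariant under translations of $r$.

Let $\Gamma$ be the image of $\omega$ under $v\mapsto(v,\kappa(y))$, a measure on $V\times\Delta(N)$. Let $\tau$ be a translation of $r$. We have shown that for all $\alpha$, $j$, $c\ne b$, and all test functions $\phi$ on $V$,
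$$\int w^\alpha\big(\partial_{j,c}\phi-w_j\partial_c\phi\big)\,d(\Gamma-\tau\Gamma)(v,w)=0.$$
By polynomial approximation in $w$, the same holds for smooth compactly supported functions $\phi(v,w)$. Therefore $\Gamma-\tau\Gamma$ is invariant under the flows that keep $w$ fixed and move
$$v(c)\ \longmapsto\ v(c)+t(\mathbf 1_j-w_j\mathbf 1).\tag{10}$$

Let $\Gamma_0=\inf_\tau\tau\Gamma$, where the infimum is taken in the lattice of measures, over all rational $\tau$. It is invariant under rational translations of $r$, and hence under all of them. The remainder
$$\Gamma_1=\Gamma-\Gamma_0=\sup_\tau\,(\Gamma-\tau\Gamma)$$
is nonnegative. It is invariant under (10), being a supremum of invariant measures.

Use the following coordinates on $V\times\Delta(N)$: the vector $w$, the numbers $\gamma_c=w\cdot(v(c)-v(b))$, and the vectors $v(c)-v(b)$ modulo $\mathbb R\mathbf 1$. The flows (10) fix $(w,\gamma)$ and generate all translations of the remaining coordinates. So $\Gamma_1$ is the product of a measure $M(dw,d\gamma)$ and Lebesgue measure.

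By Claim 2, $w_i\Gamma_1$ is carried by $\{y\in J_i\}$. Thus, for $M$-a.e. $(w,\gamma)$ with $w_i>0$, the hyperplane $\{w\cdot y=\gamma_a\}$ lies a.e. in $J_i$. Hence $M$ is carried by countably many values of $(w,\gamma_a)$.

Let $\zeta^w_{ab}$ be the part of $\Gamma_1$ over $w$, and let $\eta^i_{ab}$ be the $V$-marginal of $w_i\Gamma_0$. This gives (8). Invariance under (10) gives (9) for $c\ne b$, and $\sum_c\partial_{j,c}=0$ gives it for $c=b$. ∎

*Proof of Theorem 2(a).* Apply Claim 4 once for each unordered pair, with a common set $W$. Then $\eta^i_{ab}=\eta^i_{ba}$ and $\zeta^w_{ab}=\zeta^w_{ba}$.

**The duples.** By (7), (8), and (9), $\partial_{j,a}\eta^i_{ab}=\partial_{i,a}\eta^j_{ab}$. So $(\eta^i_{ab})_i$ is the gradient of a nondecreasing function $g_{ab}(y)$. Its oscillation is at most one, since $x_b+g_{ab}$ is nonincreasing in $y$. Assign $g_{ab}-\inf g_{ab}$ to $a$, and $\sup g_{ab}-g_{ab}$ to $b$. This is a nonnegative multiple of a duple.

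**Each weight is integrable on its own.** For distinct $a,b,c$, let
$$\Xi_\alpha=\sum_{w\in W}w^\alpha\big(\partial_c\zeta^w_{ab}-\partial_a\zeta^w_{cb}\big).$$
Since $\partial_c\eta^i_{ab}=\partial_a\eta^i_{cb}=0$, summing (8) over $i$ gives $\Xi_0=-\partial_c\partial_ax_b+\partial_a\partial_cx_b=0$. By (9), Claim 3 applies for every alternative, so each $\Xi_\alpha$ is a constant. This constant is a sum of derivatives of bounded distributions, so averaging over large cubes shows that it is zero.

Evaluated on a test function, the terms in parentheses define a finite signed measure on $\Delta(N)$. All its moments vanish, so it is zero. Hence
$$\partial_c\zeta^w_{ab}=\partial_a\zeta^w_{cb}\qquad\text{for every }w\in W.$$
Together with (9), these are the integrability conditions for a function $X^w_b$ on $V$ with
$$\partial_{i,a}X^w_b=-w_i\,\zeta^w_{ab}\qquad(a\ne b).$$
Both $X^w_b$ and $x_b-X^w_b$ are nonincreasing in $(v(a)-v(b))_{a\ne b}$. So $X^w_b$ is bounded, and we normalize its infimum to zero.

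The vector $X^w=(X^w_b)_b$ depends only on $w\cdot v$. Since $\sum_b\partial_{i,b}=0$, we have $\partial_{i,a}X^w_a=w_i\sum_{b\ne a}\zeta^w_{ab}$. Thus the Jacobian of $X^w$ with respect to $w\cdot v$ is symmetric, has nonpositive off-diagonal entries, and has zero row sums. In particular, it is positive semidefinite, and $\sum_bX^w_b$ is a constant $\lambda_w\ge0$.

Discard the weights with $\lambda_w=0$. For the others, $X^w=\lambda_w\nabla\Phi_w(w\cdot v)$ for a substitutes potential $\Phi_w$. By Claim 4, its mixed derivatives are carried by countably many hyperplanes, as required.

**The coefficients form a lottery.** Fix $b$. Every piece assigned to $b$ is nonnegative, and tends to zero as all agents lower their values for $b$ to $-\infty$. In the same limit, $x_b$ tends to its infimum $q_b\ge0$. Subtracting finitely many pieces from $x_b$ leaves a function with the same monotonicity and the same limit, which is therefore at least $q_b$.

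So the sum of all the pieces converges. By (8), it differs from $x_b$ by a constant, and this constant is at least $q_b$. A constant nonnegative vector is a nonnegative combination of constant duples. This gives (2), and the coefficients sum to one because $\sum_bx_b=1$. ∎

## 5 Discussion

For discrete mechanisms, truthfulness for all representations of the preference leaves the agents two ways to share a decision. They can vote on a pair of alternatives, or their valuations can be added with weights that are drawn independently of the reports. We end with the scope of this conclusion.

### 5.1 Payments with a density

The following example combines the insurance of Dughmi and Peres [4] with independent noise, in the spirit of Pomatto et al. [16].

**Example 2.** Let $A=\{a,b,c\}$, and let only Agent 1 matter. For her report $u$, put
$$\Psi(u)=\log\max\big(e^{u(a)}+e^{u(b)},\ e^{u(c)}\big).$$
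If the first term attains the maximum, choose $a$ or $b$ with probabilities proportional to $e^{u(a)}$ and $e^{u(b)}$. Otherwise choose $c$. Charge her the reported value of the chosen alternative minus $\Psi(u)+Z$, where $Z$ is an independent standard exponential variable.

Her truthful surplus is $\Psi(u)+Z$. Under any report her surplus is $Y+Z$, where $Y$ is independent of $Z$ and $\mathbb E\,e^Y$ equals either $e^{u(a)}+e^{u(b)}$ or $e^{u(c)}$. Therefore
$$\Pr[Y+Z\ge t]=\mathbb E\min(1,e^{Y-t})\le\min(1,e^{\Psi(u)-t})=\Pr[\Psi(u)+Z\ge t],$$
and the mechanism is OIC. However, raising $u(a)$ can raise the probability of $b$ from zero to a positive number. No rule of the form (2) does this.

### 5.2 Positive-representation

In Nehama's characterization [15, Thm. 2], the types are in bijection with the valuations satisfying $\min_av_i(a)=0$. A type has to agree with $v_i(a)-z$ only on comparisons in which one of the two surpluses is nonnegative. Payments are assumed to leave a nonnegative surplus.

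Suppose that a random mechanism meets this payment bound with probability one. The upper contour set of an outcome with surplus $t\ge0$ is the set of outcomes with surplus at least $t$. Every other upper contour set has probability one under truth-telling. So truthfulness for all vNM representations of these types is exactly condition (1), and our theorems apply to this domain as well. Mechanism 1 meets the bound when each $h_i(v_{-i})$ is small enough to make all payments nonpositive.

### 5.3 Other mechanisms

Outside the finite onto case, our converse is only approximate. Some restriction is needed, since by Claim 1(3) a smooth nonconstant rule cannot be implemented by a discrete OIC mechanism. We have not determined exactly which mixtures (2) are implementable. We have also not treated mechanisms that ask the agents for their risk attitudes.

## A Proof of Theorem 2(b)

We may truncate the sum in (2) and give the omitted mass to a fixed alternative. So it suffices to approximate each term.

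**Duples.** The function $g$ is the uniform limit of $\frac1L\sum_{\ell=1}^L\mathbb 1[g\ge\ell/L]$. Each summand is a deterministic monotone choice between $a$ and $b$. To implement it, charge Agent $i$ her threshold for $v_i(a)-v_i(b)$ when $a$ is chosen and the threshold is finite. Otherwise charge nothing.

**Potentials.** Normalize $\Phi(0)=0$, and let $M=L\delta$ for an integer $L$. Take the offers $(a,z)$ for all $a\in A$ and $z\in\{\delta,2\delta,\dots,M\}$. For a set $S$ of offers, let $\pi_S(a)$ be the largest cost of $a$ in $S$, or $0$ if there is none. Define
$$\rho(S)=\Phi(\pi_S)/M.$$
We have $\pi_{S\cup T}=\pi_S\vee\pi_T$ and $\pi_{S\cap T}\le\pi_S\wedge\pi_T$. So $\rho$ is nondecreasing and submodular. Also $\rho(\emptyset)=0$ and $\rho(E)=\Phi(M\mathbf 1)/M=1$.

Let $u=w\cdot v$ be a point where $\Phi$ is differentiable, and put $R=\max u-\min u$. Consider an offer $(a,z)$ with $R+\delta\le z\le M-R$. The vectors $\pi_S$ just before and just after it is added differ by $\delta\mathbf 1_a$. Both are within $\delta$ of $u+(z-u(a))\mathbf 1$ in every coordinate.

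Subgradients of $\Phi$ near $u$ converge to $\nabla\Phi(u)$, and are unchanged by shifts along $\mathbf 1$. So the offer has probability $\frac\delta M(\partial_a\Phi(u)+o(1))$ as $\delta\to0$, uniformly in $z$. Every other offer has probability at most $\delta/M$, and those of $a$ contribute $O((R+\delta)/M)$ in total. Hence the probability of $a$ tends to $\partial_a\Phi(u)$ as $\delta\to0$ and $M\to\infty$. Theorem 1 completes the proof. ∎

## B Proof of Theorem 3

A finite mixture of weighted greedy mechanisms is finite and OIC by Theorem 1. Suppose that each of them is onto. By (6), each chooses $a$ when all agents report a large multiple of $\mathbf 1_a$. So the mixture is onto.

Conversely, take a finite, onto, OIC mechanism and its decomposition (2). By (6), there is $R\ge0$ such that $x_a=1$ whenever $v(a)-v(c)>R\mathbf 1$ for all $c\ne a$. Since $m\ge3$, there are no duples, and for every $w\in W$
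$$\nabla\Phi_w(u)=\mathbf 1_a\quad\text{whenever }u(a)-u(c)>R\text{ for all }c\ne a.\tag{11}$$

**Generic reports of the others.** Fix $i$ and let $W_i=\{w\in W:w_i>0\}$. For a.e. $v_{-i}$, and then for a.e. report $u$,
$$x(u)=\text{const}+\sum_{w\in W_i}\lambda_w\nabla\Phi_w\big(w_i(u+o_w)\big),\qquad o_w=\sum_{j\ne i}\frac{w_j}{w_i}v_j.\tag{12}$$
Call a hyperplane $u(a)-u(b)=\gamma$ a *wall of color $w$* if it has positive mass under minus the $a$-derivative of the $b$-coordinate of the $w$-term. These measures are nonnegative, so different terms cannot cancel on a wall. By Theorem 2(a), the derivative of each term is carried by its countably many walls. We fix $v_{-i}$ so that, in addition:

- (G1) No wall has two colors.
- (G2) For distinct $a,b,c$, if $u(a)-u(b)=\gamma$, $u(b)-u(c)=\gamma'$, and $u(c)-u(a)=\gamma''$ are walls with $\gamma+\gamma'+\gamma''=0$, then they have the same color.

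This is possible because the vector $w_{-i}/w_i$ determines $w$. A violation of either condition therefore puts $v_{-i}$ on one of countably many proper affine subspaces.

**Finiteness.** By Claim 1(2), a bounded set of reports uses only finitely many offers, since $\mu^b_u\le\mu^b_{L\mathbf 1_b}$ for one large $L$. Two reports in this set that rank these offers in the same strict order receive the same lottery, by (1). So only finitely many walls have positive mass within a bounded set.

By (11), every $w$ with $w_i\ge1/n$ has a wall with positive mass within one bounded set that does not depend on $w$. By (G1), there are finitely many such $w$. Letting $i$ vary shows that $W$ is finite.

Now (11), (12), and Claim 1(2) show that $x_b(L\mathbf 1_b)$ is eventually constant in $L$. The increasing measures $\mu^b_{L\mathbf 1_b}$ are then eventually constant as well. So the set $E$ in the proof of Claim 1 is finite, and there are finitely many walls.

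**A signed mixture of menus.** With $\rho$ as in that proof, define for $\pi\in\mathbb R^A$
$$F(\pi)=\rho\{(a,z)\in E:z\le\pi(a)\}.$$
A *menu* is a nonempty set $T\subseteq E$ with at most one offer per alternative. Let $I_T(\pi)=\prod_{(a,z)\in T}\mathbb 1[\pi(a)<z]$, with the empty product equal to $1$. These products form a basis for the step functions on the grid defined by $E$. Since $\rho(\emptyset)=0$, there are real coefficients $\beta_T$ such that
$$F=\sum_T\beta_T(1-I_T).$$
By (4), for every report without ties,
$$\mu_u(e)=\sum_T\beta_T\,\mathbb 1[e\text{ is the best offer of }T\text{ under }u].\tag{13}$$

For offers $e=(a,z)$ and $e'=(b,z')$ with $a\ne b$, put
$$\theta_{ee'}=\sum_{T\ni e,e'}\beta_T\,I_{T\setminus\{e,e'\}}.$$
This is minus the second difference of $F$ across $e$ and $e'$. By (13), it is also the probability that $e'$ loses when $e$ overtakes it, with $u$ normalized by $u(b)=z'$. Hence $\theta_{ee'}\ge0$, by (5).

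Suppose that $e,e'\in T$ and $\beta_T\ne0$. By linear independence, $\theta_{ee'}$ is not identically zero. By (5), no other offer of $b$ compensates for the loss. So $u(a)-u(b)=z-z'$ is a wall, and we give the pair its color. By (G2), all pairs in $T$ have the same color, which we call the color of $T$.

**Splitting by color.** Let $F^w=\sum\beta_T(1-I_T)$, summed over the menus of color $w$. All of them have at least two offers. Each mixed second difference of $F^w$ is either $-\theta_{ee'}$ or $0$, so $F^w$ is submodular. Its first differences vanish when all other coordinates are large. By submodularity they are nonnegative everywhere, so $F^w$ is nondecreasing.

Define $\rho^w(S)=F^w(\pi_S)$, where $\pi_S(a)$ is the largest price of $a$ in $S$, or $-\infty$ if there is none. As in Appendix A, $\rho^w$ is nondecreasing and submodular, and $\rho^w(\emptyset)=0$. Its greedy vector is (13) restricted to the menus of color $w$. Let $G^w(u)\in\mathbb R^A$ be the induced vector on the alternatives.

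The difference between $G^w$ and the $w$-term of (12) is a step function that jumps only across walls of color $w$. The sum of these differences is constant, since singleton menus contribute constants. By (G1), each difference is constant.

Fix $a$, and take $u$ with $u(a)$ far below all other values and some $u(b)$ far above them. Then $G^w_a(u)=0$, and by (11) the $a$-coordinate of the $w$-term vanishes too. So the constant is zero.

It follows that $\rho^w(E)=\lambda_w$, and that $\nabla\Phi_w$ is a.e. the greedy rule of $\rho^w/\lambda_w$ on the offers $(a,\,w_i(z+o_w(a)))$, for $(a,z)\in E$. These offers are fixed, since $v_{-i}$ was fixed. The rule is onto by (11). Every $w\in W$ belongs to some $W_i$, which completes the proof. ∎
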